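# Constrained Reinforcement Learning under a Dirichlet Prior: The Exact Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal Bayesian regret in average-cost Constrained Markov Decision Processes (CMDPs) whose transitions are drawn from a symmetric Dirichlet prior. Posterior sampling is usually run with this prior, but existing Bayesian guarantees exclude it because its hitting times are unbounded. For $S$ states, $A$ actions and prior parameter $\alpha$, put $\theta=\alpha(S-1)$. With these fixed, the optimal regret over $T$ steps is, up to logarithmic factors,
$$T^{\max\{1/2,\ 1-\theta-A\theta/(1+\theta)\}},$$
with or without constraints. We also show that PSConRL can incur regret of order $T^{1-2\theta}$ with a single constraint. It is therefore polynomially suboptimal under its own prior whenever $\theta<1/4$.

## 1 Introduction

A constrained reinforcement learning agent minimizes one cost while keeping several others below given thresholds. Under the average-cost criterion it must do so along one trajectory, without resets. How well it can do depends on how long it takes to move between states.

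Posterior sampling is an appealing approach to this problem. The PSConRL algorithm of Provodin et al. (2023) draws a model from the posterior, solves a linear program, and follows the resulting stationary policy. Its stated Bayesian regret is $\tilde O(HS\sqrt{AT})$, assuming that every model in the support of the prior has hitting times at most $H$. The authors motivate this assumption by the Dirichlet prior, and their experiments use $\alpha=0.01$.

However, no Dirichlet prior satisfies the assumption. A given action leaves its state with probability below $1/x$ on an event of prior probability of order $x^{-\theta}$. For $\theta\le1$ the worst-case hitting time does not even have a finite mean. This raises the question we study: *what is the Bayesian regret under the prior that is actually used?*

**The main contribution** is the exact exponent,
$$\rho=\max\Big\{\frac12,\ 1-\theta-\frac{A\theta}{1+\theta}\Big\}.$$
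In particular, $\tilde O(\sqrt T)$ regret is achievable if and only if $\theta\ge\theta_A$, where $\theta_A$ is the positive root of $2\theta^2+(2A+1)\theta=1$.

The second expression comes from a state that the agent has never seen. With probability about $T^{-\theta}n^{-(A-1)\theta}$, the cheap action never finds this state and the expensive actions need $n$ attempts. The search pays off only if the agent can then stay there for $n$ steps, which has probability about $n^{-\theta}$. Searching costs $n$ and not searching costs $Tn^{-\theta}$. These balance at $n=T^{1/(1+\theta)}$. Our upper bound shows that no other configuration is worse.

We also prove a lower bound of order $T^{1-2\theta}$ for PSConRL. For $\alpha=0.01$, $A=4$ and $S=16$, this is $T^{0.7}$, while the optimal rate is $\tilde\Theta(\sqrt T)$.

Section 2 sets up the problem, and Section 3 gives the algorithm and the main results. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses earlier work, and Section 7 concludes.

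## 2 Problem formulation

### 2.1 Constrained Markov Decision Processes

The states are $1,\dots,S$ and the actions are $1,\dots,A$, with $S,A\ge2$. The costs $c_0,\dots,c_m$ map state-action pairs to $[0,1]$, and $\tau_1,\dots,\tau_m$ are thresholds. We allow $m=0$. All transition kernels $p$ below have positive entries, and $(pu)(s,a)=\sum_{s'}p(s'|s,a)u(s')$.

An *occupancy measure* is a distribution $\mu$ on state-action pairs whose state marginal satisfies $\mu(s')=\sum_{s,a}\mu(s,a)p(s'|s,a)$. Its mean costs are $c_i(\mu)$, and its policy is $\pi_\mu(a|s)=\mu(s,a)/\mu(s)$. The optimal loss is the value of the linear program (LP)
$$J(p)=\min\{c_0(\mu):\ c_i(\mu)\le\tau_i,\ i=1,\dots,m\}.$$

Let $d_z(s)$ be the least expected time to reach $z$ from $s$, and let $D(z)=\max_s d_z(s)$. Let $R(z)=1+\min_a(pd_z)(z,a)$ be the least expected return time to $z$. We use three measures of connectivity:

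- $H$ is the largest expected hitting time, over all policies and pairs of states.
- $D=\max_z D(z)$ is the diameter.
- $B=\max\{1,\max_z D(z)/R(z)\}$ is large when some state is hard to reach but easy to return to.

Extremal hitting times are attained by deterministic stationary policies. The function $h_z=d_z/R(z)$ takes values in $[0,B]$ and satisfies
$$\min_a(ph_z)(s,a)-h_z(s)=\mathbf 1\{s=z\}-1/R(z).\tag{1}$$
The minimum is attained by a shortest-path policy $\pi_z$. Averaging (1) over an occupancy measure, or summing it along a trajectory of any policy, gives
$$\mu(z)D(z)\le B,\qquad \mathbb E[\text{visits to $z$ in $\ell$ steps}]\le \ell/R(z)+B.\tag{2}$$

### 2.2 The reinforcement learning problem

The agent knows the costs, the thresholds and the prior, but not the kernel $p_*$. It starts in state 1. Put $\tau_0=J(p_*)$ and define
$$X_i(T)=\sum_{t=1}^T\big(c_i(s_t,a_t)-\tau_i\big),\qquad BR(T)=\mathbb E\max_{0\le i\le m}\big(X_i(T)\big)_+ .$$
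Provodin et al. place the positive part inside the sum. That quantity can be linear in $T$ even for a known kernel, so we place it outside.

Unless another kernel is named, $H,D,B$ refer to $p_*$. Constants $c,C>0$ may depend on $S,A,\alpha,m$ and the margin $\gamma$ below. We take $T\ge3$ and write $x\lesssim y$ for $x\le C(\log T)^C y$.

### 2.3 Assumptions

**Assumption 1.** The rows $p_*(\cdot|s,a)$ are independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vectors.

**Assumption 2.** For some $\gamma\in(0,1]$, every state has an action distribution whose mean cost $c_i$ is at most $\tau_i-\gamma$ for all $i\ge1$.

Assumption 2 is Slater's condition with margin $\gamma$, imposed on almost every kernel. It gives every kernel an occupancy measure with slack $\gamma$. It is also necessary for this, since the prior gives positive probability to kernels whose rows all concentrate near any one state.

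## 3 Posterior sampling algorithm

The algorithm estimates $B$ and then plays with a tolerance suited to the estimate. Estimating $B$ requires visits to rare states. The algorithm mostly waits for these visits, and pays for only a limited search.

**Tracking an occupancy measure.** Fix a kernel $q$, an occupancy measure $\mu$ of $q$, and an integer $b\ge1$. For a pair $x$, let $Y(x)=(c_i(x)-c_i(\mu))_{i=0}^m$. For $\zeta\in\mathbb R^{m+1}$, define
$$w(\zeta)=\prod_i\frac{15}{16b}\Big(1-\frac{\zeta_i^2}{b^2}\Big)_+^2,\qquad g(\zeta,x)=\langle\nabla w(\zeta),Y(x)\rangle .$$
The *tracker* keeps a vector $\zeta$ and an intended pair $x$, initially drawn from $w\otimes\mu$. It repeats the following round.

1. Simulate one unit of internal time. The vector $\zeta$ moves with velocity $Y(x)$. At rate $g_-(\zeta,x)/w(\zeta)$, the pair $x$ is replaced by a draw from the distribution proportional to $\mu(\cdot)g_+(\zeta,\cdot)$.
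2. With $x=(s,a)$, travel to $s$ by the shortest-path policy of $q$ and play $a$. On observing $s'$, set $x=(s',a')$ with $a'\sim\pi_\mu(\cdot|s')$.

The steps of the first round, and of every round containing a replacement, are *detour steps*.

**Two learning routines.** Both routines proceed in episodes. Each episode starts with $T^2$ independent draws from the posterior.

*Seek*, with target $z$, selects the draw $q$ of least diameter. It follows the shortest-path policy of $q$ for at most $\lceil4D(q)\rceil$ steps. The episode *succeeds* if it reaches $z$.

*Play*$(b)$ assigns each draw the penalty $\varepsilon(q)=2100\,S\sqrt{m+1}\,B(q)/b$ and the score
$$F(q)=\varepsilon(q)+\min\{c_0(\mu):\ c_i(\mu)\le\tau_i-\varepsilon(q),\ i\ge1\}.$$
The minimum is over occupancy measures of $q$, and $F(q)=\infty$ if $\varepsilon(q)>\gamma$. Play selects the draw of least score and runs the tracker on the minimizing $\mu$ for $L=\lceil128b/\varepsilon(q)\rceil$ steps. It aborts the episode once there have been $b$ detour steps. Otherwise the episode *succeeds*. If all scores are infinite, the episode is one arbitrary step.

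**Probes.** At scale $\ell$, a *probe* $(s,\pi)$ follows the deterministic stationary policy $\pi$ for $\ell$ steps from $s$. A state is *open* until every such $\pi$ has been probed from it $\lceil C\log T\rceil$ times, for a large constant $C$. After that it is *closed*.

For closed $s$, let $\hat P(s,\pi,U)$ be the fraction of the probes $(s,\pi)$ that visit the set $U$. Put
$$\mathrm{Reach}(s)=\{z:\ \max_\pi\hat P(s,\pi,\{z\})\ge1/8\}.$$
A *witness* consists of closed states $s,s'$ and a policy $\pi$ with $\hat P(s',\pi,\mathrm{Reach}(s))<1/8$.

**Algorithm description.** Let $\vartheta=\min\{\theta,\theta_A\}$ and $b_t=\lceil t^{1/(1+\vartheta)}\rceil$.

> **Algorithm 1** (stopped at time $T$)
> 1. Set $\ell=1$ and open all states.
> 2. For $t=1,2,4,\dots$: run Seek toward an open state for $b_t$ steps, then run Play$(b_t+\lceil\sqrt{\ell t}\rceil)$ for $t$ steps. Leave this line as soon as the current state is open.
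> 3. Run one outstanding probe from the current state.
> 4. If there is a witness, double $\ell$, discard the probes, reopen all states and go to line 2. If there is no witness and some state is open, go to line 2.
> 5. Run Play$(\lceil\sqrt{\ell T}\rceil)$.

**Main results.**

**Theorem 1.** *Fix $S,A\ge2$, $\alpha>0$ and $m\ge0$, and let Assumption 1 hold.*

*(a) For all costs satisfying Assumption 2, Algorithm 1 has $BR(T)\lesssim T^\rho$.*

*(b) For some costs satisfying Assumption 2, every algorithm has $BR(T)\ge cT^\rho$ for all large $T$.*

**Theorem 2.** *Let Assumption 1 hold and let $m=1$. For some costs satisfying Assumption 2 with $\gamma=1/2$, PSConRL with the correct prior has*
$$\max_{t\le T}BR(t)\ge cT^{1-2\theta}$$
*for all large $T$, however it breaks ties in the LP. The same holds for any episode schedule that depends only on the state-action history and ends an episode begun at time $t$ within $t+1$ steps.*

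For $\theta<1/4$ we have $1-2\theta>\rho$, so the gap between the two theorems is polynomial.

**Remark 3.** For $m=0$ and $\theta\le\theta_A$, Theorem 1 also holds for the usual signed Bayesian regret $\mathbb E X_0(T)$. Section 5.1 proves this.

## 4 Theoretical analysis

The analysis rests on four lemmas. The first controls all the connectivity parameters jointly through one statistic,
$$Z=\Big(\prod_{s,a}\prod_{s'\ne s}p_*(s'|s,a)\Big)^{-1/(S-1)}\ \ge 1 .$$

When $B>1$, let $z_*$ attain $B$ and put $h=h_{z_*}$. Define $\mathrm{Top}=\{h\ge0.99B\}$ and $\mathrm{Bot}=\{h\le0.01B\}$. Let $G$ be the largest expected time to hit $U$, over all policies, all initial states and $U\in\{\mathrm{Top},\mathrm{Bot}\}$.

**Lemma 4 (Connectivity lemma).** *We have $HD^{A-1}\le CZ$ and $B^{A+1}\le CZ$. If $B>1$, then $GB^A\le CZ$. Moreover, $\mathbb E\min\{T,Z^\theta\}\lesssim1$.*

*Proof.* Write $p=p_*$. For states $i\neq j$, let $\mathcal P(i,j)$ be the set of edges of the $S-1$ edge-disjoint paths $i\to j$ and $i\to s\to j$. The sets $\mathcal P(i,j)$ and $\mathcal P(j,i)$ are disjoint.

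Suppose that $u\ge1$ and a deterministic policy $\pi$ satisfy $(pu)(s,\pi(s))\le u(s)+1$ for all $s$. Then $p(s'|s,\pi(s))\le2u(s)/u(s')$. Multiplying along the paths gives
$$\prod_{(s,s')\in\mathcal P(i,j):\ u(s')>u(s)}p(s'|s,\pi(s))\le\Big(\frac{4u(i)}{u(j)}\Big)^{S-1},\tag{3}$$
because $2u(s)/u(s')>1$ on the omitted edges. Instances of (3) that involve disjoint entries of $p$ multiply to an upper bound on $Z^{-(S-1)}$.

*First inequality.* Let $\pi$, a start $i$ and a target $j$ attain $H$. Apply (3) with $u$ equal to $1+H$ minus the expected hitting time of $j$ under $\pi$. Split the actions that $\pi$ does not use into $A-1$ policies. For each of them, apply (3) with $u=1+D-d_z$, between the start and target $z$ that attain $D$. This gives $HD^{A-1}\le4^AZ$.

*Second inequality.* Let $v$ be any function with $|\min_a(pv)(s,a)-v(s)|\le1$ for all $s$, maximal at $i$ and minimal at $j\ne i$. Use $u=1+\max v-v$ on $\mathcal P(i,j)$ with each of the $A$ constant policies. Use $u=1+v-\min v$ on $\mathcal P(j,i)$ with a minimizing policy. With $\mathrm{sp}(v)=\max v-\min v$, this gives
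$$\mathrm{sp}(v)^{A+1}\le4^{A+1}Z.\tag{4}$$
By (1), we may take $v=h_z$ for any $z$.

*Third inequality.* Let $\pi$, a set $U$ and a start $i\notin U$ attain $G$. Let $u$ be $1+G$ minus the expected hitting time of $U$ under $\pi$. Choose a state $k$ with $h(k)=B$.

If $U=\mathrm{Top}$, use $(\pi,u)$ on $\mathcal P(i,k)$. Use $1+B-h$ on $\mathcal P(k,i)$ with all $A$ constant policies, noting that $B-h(i)>0.01B$. These entries are disjoint, so $GB^A\le CZ$.

If $U=\mathrm{Bot}$, use three families:

- $(\pi,u)$ on $\mathcal P(i,z_*)$;
- $(\pi_{z_*},1+h)$ on $\mathcal P(z_*,i)$, where $h(i)>0.01B$;
- $1+B-h$ on $\mathcal P(k,z_*)$, with the $A-1$ policies formed from the actions that $\pi$ does not use.

The first and second families use different edges. The first and third use different actions. The second uses only edges that increase $h$, and the third only edges that decrease it. Hence $GB^A\le CZ$ again.

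*The moment bound.* With $\delta=1/\log T$ we have $\min\{T,Z^\theta\}\le eZ^{\theta(1-\delta)}$. The Dirichlet moment formula gives
$$\mathbb EZ^{\theta(1-\delta)}=\bigg[\frac{\Gamma(S\alpha)}{\Gamma(\alpha+\theta\delta)}\Big(\frac{\Gamma(\alpha\delta)}{\Gamma(\alpha)}\Big)^{S-1}\bigg]^{SA}\lesssim1.\qquad\blacksquare$$

The next two lemmas describe the routines of Section 3. Their proofs are in Appendix A.

**Lemma 5 (Tracking lemma).** *Over any initial stretch of the tracker's run containing $k$ detour steps, $\sum_tY_i(s_t,a_t)\le2b+2k$ for all $i$. If the transitions follow $q$, the expected number of detour steps among the first $L$ steps is at most $2SB(q)\big(1+2L\sqrt{m+1}/b\big)$.*

**Lemma 6 (Learning lemma).** *With probability $1-O(1/T)$, the following hold for all calls made by time $T$.*

*(a) A call to Seek that has not reached its target has lasted $\lesssim D$ steps.*

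*(b) The first $t$ steps of a call to Play$(b)$ contribute $\lesssim b+t\min\{1,B/b\}$ to every $X_i$.*

The last lemma shows that the scale $\ell$ settles at the order of $B$.

**Lemma 7 (Scale lemma).** *With probability $1-O(1/T)$, we always have $\ell\le8SB$. On the same event, if $B\ge100\ell$ and both Top and Bot contain a closed state, then there is a witness.*

*Proof.* There are $O(\log T)$ scales. By Hoeffding's inequality, with probability $1-O(1/T)$ every $\hat P(s,\pi,U)$ is within $1/20$ of the true probability.

Suppose $\ell\ge4SB$, and let $N=\{z:D(z)\le2SB\}$. For $z\in N$, a probe of $\pi_z$ reaches $z$ with probability at least $1/2$. Thus $N\subseteq\mathrm{Reach}(s)$ for every closed $s$.

For $z\notin N$ we have $1/R(z)\le B/D(z)<1/(2S)$. By (2), any probe spends at most $\ell/2+SB\le3\ell/4$ steps outside $N$ in expectation. It therefore visits $N$ with probability at least $1/4$. So there is no witness, and $\ell$ is not doubled.

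Now suppose $B\ge100\ell$, and let $s\in\mathrm{Top}$ and $s'\in\mathrm{Bot}$ be closed. Under every policy, $B-h\ge0$ has drift at most 1. By optional stopping, a probe from $s$ reaches $\{h\le B/2\}$ with probability at most $(0.01B+\ell)/(B/2)\le0.04$. Hence $\mathrm{Reach}(s)\subseteq\{h>B/2\}$.

Under $\pi_{z_*}$, the function $h$ has drift at most 1. So a probe $(s',\pi_{z_*})$ reaches $\{h>B/2\}$ with probability at most $0.04$. Since $0.04+1/20<1/8$, this is a witness. $\blacksquare$

### 4.1 Proof of Theorem 1(a)

Given $p_*$ and the past, any fixed state is hit within $\lceil2H\rceil$ steps with probability at least $1/2$. So with probability $1-O(1/T)$, every window of $CH\log T$ steps visits all states. In the same way, if $B>1$, every window of $CG\log T$ steps visits both Top and Bot. We work on this event and on those of Lemmas 6 and 7.

We have $\rho=1-\vartheta-A\vartheta/(1+\vartheta)\ge1/2$, which implies $A\vartheta<1$. We show that every part of the run contributes $\lesssim T^\rho Z^\vartheta$ to each $X_i$.

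**Bounding the probes and the final call.** There are $\lesssim1$ probes, each of length at most $8SB$. By Lemma 7, line 5 is reached only if $B<100\ell$. By Lemma 6, the probes and line 5 together contribute
$$\lesssim\min\{T,\sqrt{BT}\}\le T(B/T)^{1-\rho}\lesssim T^\rho Z^\vartheta.\tag{5}$$
Here we used $1-\rho\le1/2$, then $1-\rho\le(A+1)\vartheta$ and Lemma 4.

**Bounding the waiting periods.** Line 2 is executed $\lesssim1$ times, each time with $O(\log T)$ values of $t$. Consider an iteration that is started, with parameter $t\le2T$. Either $t=1$ or the previous iteration found no open state. In both cases $t\lesssim H$ and $b_t\lesssim D$. Lemma 4 gives $tb_t^{A-1}\lesssim Z$, so
$$b_t\lesssim b_t\Big(\frac{Z}{tb_t^{A-1}}\Big)^\vartheta\lesssim t^\rho Z^\vartheta .$$

By Lemma 6, the iteration contributes
$$\lesssim b_t+\sqrt{\ell t}+t\min\Big\{1,\frac B{b_t+\sqrt{\ell t}}\Big\}.$$
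We have just bounded the first term. The second is covered by (5), because $\ell\le\min\{8SB,2T\}$. So is the third when $B<100\ell$.

Suppose instead that $B\ge100\ell$. There is no witness, so by Lemma 7 all of Top or all of Bot is open. Hence $t\lesssim G$, and Lemma 4 gives $B^A\lesssim Z/t$. The third term is then at most
$$t(B/b_t)^{A\vartheta}\lesssim t^{1-\vartheta}b_t^{-A\vartheta}Z^\vartheta\le t^\rho Z^\vartheta.$$

**Taking expectations.** Outside an event of probability $O(1/T)$, we have shown that $\max_iX_i(T)\lesssim T^\rho Z^\theta$. Also $X_i(T)\le T$ always. Therefore
$$BR(T)\lesssim1+T^\rho\,\mathbb E\min\{T,Z^\theta\}\lesssim T^\rho.\qquad\blacksquare$$

## 5 Lower bounds

### 5.1 Proof of Theorem 1(b) and Remark 3

Set all auxiliary costs to 0 and all thresholds to 1. Let $v$ be the optimal bias function, so that $J(p_*)+v(s)=\min_a[c_0(s,a)+(p_*v)(s,a)]$. Every algorithm then satisfies
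$$X_0(T)\ge M_T-\mathrm{sp}(v),\qquad M_T=\sum_{t\le T}\big(v(s_{t+1})-(p_*v)(s_t,a_t)\big).\tag{6}$$

**The case $\theta\le\theta_A$.** Let state $S$ have cost 0. At other states, action 1 costs $1/2$. The remaining actions cost 1, and we call them *expensive*.

Put $n=\lceil T^{1/(1+\theta)}\rceil$. Let $E$ be the event that, for all $s\ne S$,
$$p_*(S|s,1)\le\frac1{4T},\qquad \frac1{8n}\le p_*(S|s,a)\le\frac1{4n}\quad(a\ne1).$$
Each entry is $\mathrm{Beta}(\alpha,\theta)$, so $\mathbb P(E)\ge cT^{-\theta}n^{-(A-1)\theta}$. Define also
$$E_0=\{p_*(S|S,a)\le1/2\text{ for all }a\},\qquad E_1=\{p_*(S|S,1)\ge1-1/(128n)\}.$$
These events are independent of the rows at other states, and $\mathbb P(E_0)\ge c$ and $\mathbb P(E_1)\ge cn^{-\theta}$.

Fix the rows at the states $s\ne S$ so that $E$ holds. Until the first visit to $S$, the law of the trajectory does not depend on the rows at $S$. The probability of entering $S$ through action 1, or through one of the first $n$ expensive actions, is at most $1/2$. So one of the following events has probability at least $1/4$.

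*State $S$ is not visited by time $T$.* On $E_1$, playing action 2 outside $S$ and action 1 at $S$ gives $J(p_*)\le1/16$, by flow balance. Hence $\mathbb E[X_0\mid p_*]\ge T/8-T/16$ on $E_1$.

*At least $n$ expensive actions are played before any visit to $S$.* Let $N$ count all expensive actions, and let $N_S$ count the steps spent at $S$. Since $J(p_*)\le1/2$, we have $X_0\ge(N-N_S)/2$. Given $p_*\in E_0$,
$$\mathbb EN_S\le\tfrac14+\tfrac1{4n}\mathbb EN+\tfrac12\mathbb EN_S .$$
Hence $\mathbb E[X_0\mid p_*]\ge(\mathbb EN-1)/4\ge n/16-1/4$ on $E_0$.

In either case, integrating over the prior gives
$$BR(T)\ge\mathbb E\big(\mathbb E[X_0\mid p_*]\big)_+\ge c\,\mathbb P(E)\min\{n,Tn^{-\theta}\}\ge cT^\rho.$$

For Remark 3, inequality (6) gives $\mathbb E[X_0\mid p_*]\ge-\min\{T,\mathrm{sp}(v)\}$. The function $v$ satisfies the hypothesis of (4), and $(A+1)\theta<1$. By Lemma 4, the negative part has mean $\lesssim T^{1-(A+1)\theta}$. This is polynomially smaller than $T^\rho$.

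**The case $\theta>\theta_A$.** Let $c_0(s,a)=\mathbf 1\{s\ne S\}$. With constant probability, all entries of $p_*$ are within $1/(10S)$ of $1/S$. Any two rows are then within $1/10$ in total variation. The optimality equation gives $\mathrm{sp}(v)\le10/9$ and $v(s)-v(S)\ge8/9$ for $s\ne S$.

The martingale $M_T$ thus has bounded increments with conditional variances at least $c$. So $\mathbb EM_T^2\ge cT$ and $\mathbb EM_T^4\le CT^2$. Hölder's inequality gives $\mathbb E(M_T)_+\ge c\sqrt T$, and (6) completes the proof. $\blacksquare$

### 5.2 Proof of Theorem 2

The episode lengths of PSConRL grow by at most one, so its schedule is of the stated kind. Under Assumption 2 every sampled LP is feasible.

Call the pairs $(1,1)$ and $(S,1)$ *loops*. Give them the cost vectors $(c_0,c_1)=(0,1)$ and $(1/2,0)$ respectively. Give every other pair $(1,0)$, and set $\tau_1=1/2$.

Consider a distribution with masses $\mu_1,\mu_S$ on the loops and $\nu$ elsewhere. If its mean costs are $1/4+x_0$ and $1/2+x_1$, then
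$$\nu=2x_0+x_1,\qquad\mu_1\ge\tfrac12-2x_0,\qquad\mu_S=\tfrac12-2x_0-2x_1.\tag{7}$$

**The LP policy rarely leaves a loop.** For each state $s$, fix an action $a_s$ such that $(s,a_s)$ is not a loop. Read $s+1$ modulo $S$. For a kernel $q$, put
$$W=\prod_s\frac1{q(s+1|s,a_s)},\qquad e_s=1-q(s|s,1),\qquad\eta=(e_1+e_S)SW.$$
The actions $a_s$ reach any target in expected time at most $SW$. For $z\in\{1,S\}$, the policy that plays the loop at $z$ and $a_s$ elsewhere therefore has mass at most $e_zSW$ off that loop.

The average of these two occupancy measures is feasible, so $J(q)\le1/4+\eta$. By (7), every optimal solution has $\nu\le2\eta$ and $\mu_1,\mu_S\ge1/2-2\eta$. At states 1 and $S$, its policy deviates from the loop with probability at most $\xi=\min\{1,4\eta\}$.

**A hard event.** Let $n=\lfloor T/20\rfloor$. Let $E$ be the event that both loops of $p_*$ have exit probability at most $1/n$, and all entries of the other rows are at least $1/(2S)$. Then $\mathbb P(E)\ge cn^{-2\theta}$, and $J(p_*)\le1/4+C/n$ on $E$.

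Call time $t$ *balanced* if each loop has been played at least $0.4t$ times. By (7), on $E$ an unbalanced time $t\le T$ has $\max_iX_i(t)\ge t/40-C$. It suffices to show that, given $p_*\in E$, one of the times $n,2n,20n$ is unbalanced with probability at least $c$.

Let $u\le4n+1$ be the first episode start after time $2n$. Call the history before $u$ *regular* if two conditions hold:

- No loop has led out of its state.
- For every other pair $(s,a)$ and every $k$ up to its number of uses, at least $k/(4S)$ of its first $k$ uses led to $s+1$.

Draw the outcomes of each pair in advance. A Bernoulli sequence with mean at least $1/(2S)$ keeps all its running averages above $1/(4S)$ with probability at least $c$. Hence the history is regular with probability at least $c$.

**The agent gets stuck.** Suppose that the history is regular and that $n$ and $2n$ are both balanced. Each loop was then played in both $[1,n]$ and $(n,2n]$, so the agent has left both state 1 and state $S$. Its first departure from state 1 followed the path $2,3,\dots,S$. We can therefore choose every $a_s$ to be an action that has already been used.

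If $(s,a_s)$ was used $N$ times and led $k$ times to $s+1$, then $k\ge\max\{1,N/(4S)\}$. Under the posterior,
$$\mathbb E\frac1{q(s+1|s,a_s)}=\frac{S\alpha+N-1}{\alpha+k-1}\le C,\qquad\mathbb Ee_1,\ \mathbb Ee_S\le\frac{\theta}{0.8n}.$$
The rows are independent, so $\mathbb E\xi\le C/n$. This remains true after further self-transitions of the loops and one more observation of another pair.

Consider the following continuation. If $s_u\notin\{1,S\}$, the next state is 1. From then on, the agent plays the loop at its current state and stays there until time $20n$. The required transitions have probability at least $(1-1/n)^{20n}/(2S)$.

In the first episode, the agent chooses the required actions with probability at least $\mathbb E(1-\xi)^{20n}\ge(1-C/n)^{20n}$, by Jensen's inequality. Given $a_u$, the continuation determines all later episode lengths $L_j$ and posteriors. The later episodes thus contribute a factor of at least $\prod_j\mathbb E(1-\xi_j)^{L_j}\ge(1-C/n)^{20n}$.

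So the continuation has probability at least $c$. On it, the other loop is played at most $4n+1$ times, and time $20n$ is unbalanced. Therefore
$$BR(n)+BR(2n)+BR(20n)\ge cn\,\mathbb P(E)\ge cT^{1-2\theta}.\qquad\blacksquare$$

## 6 Related work

Bayesian analyses of learning without resets assume a uniform connectivity bound. Ouyang et al. (2017) bound the bias span, and Provodin et al. (2023, 2024) bound the hitting time and the diameter. These hypotheses fail under Assumption 1. Goo and Hong (2026) treat general priors in episodic problems, where resets remove the difficulty. For weakly communicating CMDPs, Yu et al. (2026) obtain $\tilde O(\sqrt T)$ frequentist regret efficiently, with bias spans supplied as inputs.

Table 1 shows that our exponent cannot be obtained by averaging the standard frequentist rates over the prior. The diameter rate is too pessimistic when $A\theta<1/2$. The span rate, attained for large $T$ by Boone and Zhang (2024), is too optimistic when $\theta<\theta_A$. By Remark 3, no algorithm attains it at all horizons.

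| Quantity under the Dirichlet prior | Exponent of $T$ |
|---|---|
| Mean of $\min\{T,\sqrt{DT}\}$ | $\max\{1/2,\,1-A\theta\}$ |
| Mean of $\min\{T,\sqrt{\mathrm{sp}(v)T}\}$ | at most $\max\{1/2,\,1-(A+1)\theta\}$ |
| Regret of PSConRL (Theorem 2) | at least $1-2\theta$ |
| **Optimal regret (Theorem 1)** | $\max\{1/2,\,1-\theta-A\theta/(1+\theta)\}$ |

*Table 1: Growth exponents for worst-case costs, with $S,A,\alpha$ fixed.*

Several ingredients come from earlier work. Tournier (2009) characterized the integrability of exit times for uncontrolled walks in Dirichlet environments. Lemma 4 gives joint bounds that involve several policies. The dilemma of searching for a hard-to-reach state appears in the frequentist lower bounds of Fruit et al. (2018) and Zamir et al. (2026). Cheung (2019) showed that stationary policies can fail to balance several objectives.

Selecting the best of many posterior draws follows Asmuth et al. (2009) and Agrawal and Jia (2017). Penalizing poorly connected models follows Bartlett and Tewari (2009). The tracker's replacement rule is adapted from event-chain Monte Carlo (Michel et al., 2020). Keeping a discrepancy vector in a stationary law is an idea of Liu et al. (2022), and compactly supported versions appear in Smirnov and Vershynin (2026) and Altschuler and Tikhomirov (2026).

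## 7 Conclusion

Under a Dirichlet prior, square-root regret is achievable exactly when $\alpha(S-1)\ge\theta_A$. Constraints leave the optimal exponent unchanged. With a single constraint, PSConRL can miss that exponent whenever $\alpha(S-1)<1/4$.

These results are asymptotic in $T$ and concern environments drawn from the prior, so they do not conflict with experiments on fixed gridworlds. The constants and logarithmic powers are large. Algorithm 1 also knows $T$ and enumerates deterministic policies. Finding a practical algorithm with the optimal exponent, and the exact exponent of PSConRL, remain open problems.

## References

- S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS, 2017.
- D. Altschuler and K. Tikhomirov. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.
- J. Asmuth, L. Li, M. Littman, A. Nouri and D. Wingate. A Bayesian sampling approach to exploration in reinforcement learning. UAI, 2009.
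- P. Bartlett and A. Tewari. REGAL: a regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.
- W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.
- T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.
- R. Fruit, M. Pirotta and A. Lazaric. Near optimal exploration-exploitation in non-communicating Markov decision processes. NeurIPS, 2018.
- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. ITCS, 2022.
- M. Michel, A. Durmus and S. Sénécal. Forward event-chain Monte Carlo. *J. Comput. Graph. Statist.*, 2020.
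- I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
- Y. Ouyang, M. Gagrani, A. Nayyar and R. Jain. Learning unknown Markov decision processes: a Thompson sampling approach. NeurIPS, 2017.
- D. Provodin, P. Gajane, M. Pechenizkiy and M. Kaptein. Provably efficient exploration in constrained reinforcement learning: posterior sampling is all you need. arXiv:2309.15737, 2023.
- D. Provodin, M. Kaptein and M. Pechenizkiy. Efficient exploration in average-reward constrained reinforcement learning. ICML, 2024.
- G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
- L. Tournier. Integrability of exit times and ballisticity for random walks in Dirichlet environment. *Electron. J. Probab.*, 2009.
- K. Yu, S. Bae and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.
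- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. Preprint, 2026.

## Appendix A Omitted details for Section 4

### A.1 Proof of the Tracking lemma (Lemma 5)

Since $\sum_x\mu(x)Y(x)=0$, we have
$$\sum_x\mu(x)g_+(\zeta,x)=\sum_x\mu(x)g_-(\zeta,x)=:\bar g(\zeta).$$
Between replacements, the rate $\lambda=g_-/w$ is at least the rate of decrease of $\log w$. So almost surely a replacement occurs before $\zeta$ reaches the boundary of the box $(-b,b)^{m+1}$.

**Step 1 preserves $w\otimes\mu$.** Start from $w\otimes\mu$. Let $\varphi^j_u(\zeta,x)$ be the density at internal time $u$ on the event of at most $j$ replacements, with $\varphi^{-1}=0$. Put
$$\zeta_v=\zeta-(u-v)Y(x),\qquad e_v=\exp\Big(-\int_v^u\lambda(\zeta_{v'},x)\,dv'\Big),$$
with $e_v=0$ when $\zeta_v$ is outside the box. Conditioning on the last replacement gives
$$\varphi^j_u(\zeta,x)=\mu(x)w(\zeta_0)e_0+\int_0^ue_v\,\frac{\mu(x)g_+(\zeta_v,x)}{\bar g(\zeta_v)}\sum_y\varphi_v^{j-1}(\zeta_v,y)\lambda(\zeta_v,y)\,dv,$$
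where the integrand is zero if $\bar g(\zeta_v)=0$.

If $\varphi^{j-1}\le w\otimes\mu$, the sum over $y$ is at most $\bar g(\zeta_v)$. Moreover,
$$\frac d{dv}\big[w(\zeta_v)e_v\big]=(g+g_-)e_v=g_+e_v.$$
Hence $\varphi^j\le w\otimes\mu$ for all $j$, by induction.

Each factor of $w$ has Fisher information $10/b^2$, and $\int g\,d\zeta=0$. So the expected number of replacements in one round that produce $x$ is at most
$$\mu(x)\int g_+\,d\zeta\le\frac{\mu(x)}2\Big(\int\frac{g^2}{w}\,d\zeta\Big)^{1/2}=\frac{\sqrt{10}\,\mu(x)\|Y(x)\|_2}{2b}\le\frac{2\sqrt{m+1}}b\,\mu(x).\tag{8}$$
In particular, the number of replacements is almost surely finite. Thus $\lim_j\varphi_u^j$ is a probability density bounded by $w\otimes\mu$, and the two are equal.

**Counting detour steps.** Under $q$, step 2 also preserves $w\otimes\mu$, because $\mu$ is an occupancy measure. So (8) applies to every round.

A round with intended pair $(s,a)$ lasts at most $D(s)+1$ steps in expectation, where $D(s)$ is computed under $q$. By (2), $\sum_s\mu(s)(D(s)+1)\le2SB(q)$. The first round therefore contributes at most $2SB(q)$ detour steps in expectation. Each later round contributes at most $2SB(q)\cdot2\sqrt{m+1}/b$. At most $L$ rounds begin within $L$ steps, which proves the second claim.

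**The pathwise bound.** A round with no detour steps is a single step, and it changes $\zeta$ by exactly $Y(s_t,a_t)$. Any other round changes each $\zeta_i$ by at most 1, and each of its steps has $|Y_i|\le1$. Since $\zeta$ stays in the box, the first claim follows. It holds almost surely under $p_*$ as well, because kernels with positive entries induce equivalent laws on finite trajectories. $\blacksquare$

### A.2 Proof of the Learning lemma (Lemma 6)

Given the history, $p_*$ and the fresh draws are independent and identically distributed. This is the posterior sampling property of Osband et al. (2013).

**Optimism.** In any episode, $p_*$ has a strictly smaller score than all $T^2$ draws with probability at most $T^{-2}$. There are at most $T$ episodes. So with probability at least $1-1/T$, Seek always has $D(q)\le D$ and Play always has $F(q)\le F(p_*)$.

**Few episodes are informative.** Let
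$$\Delta_q(x)=1-\sum_{s'}\sqrt{p_*(s'|x)\,q(s'|x)}$$
be the squared Hellinger distance between rows. Call an episode with model $q$ *informative* if $\sum_t\Delta_q(s_t,a_t)>1/4$ over its steps.

The empirical law $\hat p$ of $N$ samples from a distribution $p$ on $S$ points satisfies $\mathbb P\big(N\,\mathrm{KL}(\hat p\|p)>y\big)\le(N+1)^Se^{-y}$ (Cover and Thomas, 2006, Theorem 11.2.1). Take $y=C\log T$ and a union bound over pairs and counts. With probability $1-T^{-4}$, every row of $p_*$ is then within divergence $y/N(x)$ of its empirical law at all times, where $N(x)$ is the current visit count.

By the posterior sampling property, each of the at most $T^3$ draws satisfies the same bound when it is drawn, except with probability $T^{-4}$. Squared Hellinger distance is at most half the divergence, and its square root is a metric. So with probability $1-O(1/T)$, every selected model has
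$$\Delta_q(x)\le \frac{C\log T}{1+N(x)}\quad\text{for all }x,$$
with counts taken at the start of its episode. An informative episode then multiplies some $1+N(x)$ by at least $1+c/\log T$. Hence there are $O(\log^2T)$ informative episodes.

**Many episodes are productive.** Call an episode *productive* if it succeeds, is informative, has no model, or is cut short by the caller or the horizon. We claim that, given $p_*$, the past and $q$, this has probability at least $1/16$. It suffices to consider an episode that has a model and is allowed to finish.

If the transitions followed $q$, the episode would fail with probability at most $1/4$. For Seek this is Markov's inequality. For Play, write $\varepsilon=\varepsilon(q)\le1$, so that $L\le129b/\varepsilon$. Lemma 5 bounds the expected number of detour steps by $520S\sqrt{m+1}\,B(q)/\varepsilon\le b/4$, and Markov's inequality applies again.

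Stop the episode at its end, or just before the transition from the first pair that raises $\sum_t\Delta_q$ above $1/4$. Let $\Lambda$ be the likelihood ratio of $q$ to $p_*$ on the stopped trajectory. Under $p_*$, the ratio $\sqrt\Lambda/\prod_t(1-\Delta_q(s_t,a_t))$ has mean one, where the product runs over the observed transitions. That product is at least $3/4$, so $\mathbb E_{p_*}\sqrt\Lambda\ge3/4$.

The event $U$ that the episode is unproductive is determined by the stopped trajectory, and $\mathbb P_q(U)\le1/4$. By Cauchy–Schwarz,
$$\tfrac34\le\mathbb E_{p_*}\sqrt\Lambda\le\sqrt{\mathbb P_q(U)}+\sqrt{\mathbb P_{p_*}(U^c)}\le\tfrac12+\sqrt{\mathbb P_{p_*}(U^c)},$$
which proves the claim.

By Azuma's inequality and a union bound, with probability $1-1/T$ any $M$ consecutive episodes include at least $M/32-C\log T$ productive ones. At most one episode per call is cut short. So if a call has begun $M$ episodes, all with models, and $M_s$ of them have succeeded, then
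$$M\le32M_s+C\log^2T.\tag{9}$$

**Proof of (a).** Before Seek reaches its target we have $M_s=0$, and each episode lasts at most $\lceil4D\rceil$ steps. The claim follows from (9).

**Proof of (b).** Let $\varepsilon_*=\varepsilon(p_*)$. The contribution of $t$ steps is always at most $t$, which suffices when $\varepsilon_*>\gamma$.

Otherwise, mix an optimal occupancy measure of $p_*$ with one of slack $\gamma$, giving the latter weight $\varepsilon_*/\gamma$. This shows that $F(p_*)\le J(p_*)+2\varepsilon_*/\gamma$. By optimism, every episode has a model, and its occupancy measure satisfies
$$c_i(\mu)-\tau_i\le2\varepsilon_*/\gamma-\varepsilon(q),\qquad i=0,\dots,m.$$

By Lemma 5, the sum of $Y_i$ over an episode, or any initial part of it, is at most $4b$. A successful episode has $\varepsilon(q)L\ge128b$. By (9), the first $t$ steps therefore contribute at most
$$\frac{2t\varepsilon_*}\gamma+4bM-128bM_s\le\frac{2t\varepsilon_*}\gamma+Cb\log^2T\lesssim b+\frac{tB}b .\qquad\blacksquare$$
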